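# UNIVERSAL SCHEMES FOR GROWTH WITH IRREVERSIBLE DECISIONS AND PRIVATE INFORMATION

Claude

*Autonomous unpublished manuscript*

We consider capital, or a population, that multiplies in a hidden stationary ergodic environment. Every unit acts on public information and private signals, and its actions may change its prospects forever. We prove that a maximum growth rate exists and is given by a variational formula. This rate is attained without knowledge of the environment's distribution or of the consequences of any action. It suffices that every unit choose its actions by running a universal gambling scheme on its own history, and no other schemes have this property. The returns need only be submultiplicative, and no mixing, irreducibility or controllability is assumed. We deduce that every stochastic von Neumann–Gale economy with a finite logarithmic moment has a universal growth-optimal plan. We also show that a population of indivisible individuals attains the maximum rate with positive probability whenever that rate is positive.

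*Key words and phrases.* Universal gambling schemes, growth rate, joinings, directed information, von Neumann–Gale model, branching process in a random environment.

**1. Introduction.** Consider an investor who faces a stationary ergodic stock market. If he knows its distribution, then his capital grows fastest when he maximizes the conditional expected log return in every round [Kelly (1956), Breiman (1961), Algoet and Cover (1988)]. Algoet (1992) showed that the same rate can be attained when the distribution is unknown. His proof uses two features of the market: all information is public, and capital can be redistributed freely, so that a decision matters only for the current round.

Most things that grow lack these features. Capital is sunk in equipment that cannot be resold. Organisms rely on their own sensors and pass on changes that cannot be undone. We shall show that universal schemes exist all the same, and that they are precisely the universal gambling schemes.

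The environment is an invertible ergodic measure-preserving transformation $T$ of a standard probability space $(\Omega,\mathscr F,P)$. It is hidden, except for public observations $X_t=X_0\circ T^t$ with values in a Polish space $\mathscr X$. In round $t$, every unit of capital takes an action $a_t$ in a finite set $\mathscr A$. It then multiplies, each resulting unit receives a private signal $y_t$ in a finite set $\mathscr Y$, and $X_t$ is announced. We put $z_t=(a_t,y_t)\in\mathscr Z=\mathscr A\times\mathscr Y$. Every unit inherits its *record* $z^t=(z_0,\dots,z_{t-1})$.

For any sequence we write $X^t=(X_0,\dots,X_{t-1})$, $X_{[s,t]}=(X_s,\dots,X_t)$, $X_{<t}=(\dots,X_{t-1})$ and $X^-=X_{<0}$. The whole two-sided sequence is denoted by $\mathbf X$.

A *policy* $\pi$ assigns a fraction $\pi_t(a|z^t,X_{<t})$ of the units with record $z^t$ to action $a$. Let $w_n(z^n,\omega)\ge0$ be the amount of capital that has received the signals $y^n$ after $n$ rounds if all capital takes the actions $a^n$. The total capital under $\pi$ is then

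$$S_n(\pi)=\sum_{z^n}\pi(z^n)\,w_n(z^n,\omega),\qquad \pi(z^n)=\prod_{0\le t<n}\pi_t(a_t|z^t,X_{<t}).\tag{1}$$

Our only assumptions are that the $w_n$ are measurable, that $E\{\log^+\max_z w_1(z,\omega)\}<\infty$, and that no history is better than a fresh start:

$$w_{n+m}(z^{n+m},\omega)\le w_n(z^n,\omega)\,w_m(z_{[n,n+m-1]},T^n\omega).\tag{2}$$

These data constitute a *model*.

The stock market is the model with no signals and $w_n=\prod_{t<n}X_t^{a_t}$, where $X_t^a$ is the return of stock $a$. More generally, units may have one of $d$ hidden types. Suppose a unit of type $i$ that takes action $a$ in round $t$ becomes $M_{ij}(a,y,T^t\omega)$ units of type $j$ with signal $y$. If we start with one unit of each type, then

$$w_n=\mathbf 1^{\top}M(z_0,\omega)M(z_1,T\omega)\cdots M(z_{n-1},T^{n-1}\omega)\mathbf 1.\tag{3}$$

Condition (2) holds whatever the pattern of zeros in these nonnegative matrices.

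PROBLEM 1 (Existence of a maximum growth rate). Find for every model a constant $W$ such that no policy grows faster than $e^{nW}$ and some policy grows at this rate, almost surely.

A policy may be tailored to the model and may use the infinite public past. By a *scheme* we mean a policy that is a fixed Borel function of $(z^t,X^t)$, the same for all models with the given alphabets.

PROBLEM 2 (Existence of a universal growth scheme). Find a scheme that attains $W$ in every model.

PROBLEM 3 (Indivisible units). Decide whether $W$ can still be attained when capital consists of finitely many individuals that reproduce at random.

We solve all three problems. A *joining* is a probability measure $\nu$ on $\mathscr Z^{\mathbb Z}\times\Omega$ that has marginal $P$ and is invariant under $\theta=\text{shift}\times T$. It describes a stationary record $Z_t=(A_t,Y_t)$, which may be correlated with the hidden environment and even with its future. We shall prove that

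$$W=\max_\nu\,[\chi(\nu)-R(\nu)],\tag{4}$$

where

$$\chi(\nu)=\inf_n\frac1nE_\nu\{\log w_n(Z^n,\omega)\},\qquad R(\nu)=H_\nu(A_0|Z^-,X^-)-H_\nu(Z_0|Z^-,\mathscr F).\tag{5}$$

Algoet's device of dividing capital among countably many accounts lets one match every policy that looks back a bounded number of rounds. The difficulty is to show that nothing better exists. There is no log-optimum policy to approximate, since a greedy choice may be ruinous later. Optimal policies for a finite horizon cannot be concatenated, since (2) points in the wrong direction. Moreover, an informed policy may vary with time and recall private signals from the remote past. We prove instead that for every $c>W$ the returns are eventually dominated, for all records at once, by $e^{nc}$ times the returns of a game that no policy can beat.

Several earlier results are related to (4). For a fixed policy with bounded memory, the growth rate is a relative pressure. It is described by the variational principle of Ledrappier and Walters (1977) and its subadditive extensions [Cao, Feng and Huang (2008), Zhao and Cao (2008)]; see Arnold, Gundlach and Demetrius (1994) for populations. These results do not optimize over policies. Anantharam and Borkar (2017) found a variational formula for the optimal growth of a known, fully observed controlled Markov chain with no common random environment. Rivoire and Leibler (2011) studied populations with common and individual sensors in a known Markov environment. They asked for the best strategy and its growth rate, and gave answers under simplifying assumptions.

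The form of our scheme also has precedents. Cover and Ordentlich (1996) weighted sequences of stocks by a universal probability assignment in order to compete with constant rebalanced portfolios. Xue and Leibler (2016) showed that organisms can learn to hedge by reinforcing the phenotypes of their ancestors. To our knowledge, Problems 1–3 have not been solved before even for the models (3).

Section 2 shows that the rate (4) is attainable, and Section 3 that it cannot be exceeded. Section 4 treats general convex economies, and Section 5 treats finite populations. We use two known results. The first follows from the Markov inequality and the Borel–Cantelli lemma.

LEMMA 1 [Algoet and Cover (1988)]. *If $U_n\ge0$ and $E\{U_n\}\le1$ for all $n$, then $\limsup_n n^{-1}\log U_n\le0$ a.s.*

LEMMA 2 [Kingman (1968)]. *If $T$ is ergodic, $f_{n+m}\le f_n+f_m\circ T^n$ and $E\{f_1^+\}<\infty$, then $f_n/n$ converges a.s. to $\lim_n E\{f_n\}/n=\inf_nE\{f_n\}/n\in[-\infty,\infty)$.*

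**2. Gambling on one's own actions.** A scheme $Q$ can be read as a rule for betting on $A_t$, with the past signals and public observations as side information. We call it a *universal gambling scheme* if, for every stationary ergodic process $\{(Z_t,X_t)\}$,

$$-\frac1n\log Q(Z^n)\to H(A_0|Z^-,X^-)\quad\text{a.s.}\tag{6}$$

Such schemes exist, by the following construction of Algoet (1992). Fix increasing finite partitions that generate the Borel field of $\mathscr X$. A *window policy* of order $k$ acts uniformly at random in the first $k$ rounds. Thereafter it uses a fixed table of positive rational probabilities, indexed by the last $k$ entries of the record and the cells of the $k$th partition that contain the last $k$ observations.

Enumerate the window policies as $\pi^{(1)},\pi^{(2)},\dots$. By the ergodic theorem, $-n^{-1}\log\pi^{(j)}(Z^n)$ converges a.s. to a constant $c_j$. By martingale convergence, $\inf_jc_j=H(A_0|Z^-,X^-)$. The mixture $Q(z^n)=\sum_j2^{-j}\pi^{(j)}(z^n)$ is a scheme, with $Q_t=Q(z^{t+1})/Q(z^t)$, and the upper limit in (6) is at most $\inf_jc_j$. The matching lower bound is Lemma 1 applied to $Q(Z^n)/\prod_{t<n}P(A_t|Z_{<t},X_{<t})$.

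We now use $Q$ as a policy. Each unit takes an action with the probability that $Q$ would bet on that action, given the unit's own record. The scheme never consults the returns.

THEOREM 1. *Let $\nu$ be an ergodic joining, and let $\pi$ be a policy such that $-n^{-1}\log\pi(Z^n)$ converges $\nu$-a.s. to a finite constant $c$. Then*

$$\liminf_n\frac1n\log S_n(\pi)\ge\chi(\nu)+H_\nu(Z_0|Z^-,\mathscr F)-c\quad P\text{-a.s.}\tag{7}$$

*In particular, a universal gambling scheme grows at rate at least $\chi(\nu)-R(\nu)$.*

PROOF. The product $p_n=\prod_{t<n}\nu(Z_t|Z_{<t},\mathscr F)$ is the conditional probability of the realized block $Z^n$ given $(Z^-,\mathscr F)$. If $\gamma_n$ is any subprobability mass function on $\mathscr Z^n$ that depends only on $\omega$, then $E_\nu\{\gamma_n(Z^n)/p_n\}\le1$. Lemma 1 and the ergodic theorem give

$$\limsup_n\frac1n\log\gamma_n(Z^n)\le-H_\nu(Z_0|Z^-,\mathscr F)\quad\nu\text{-a.s.}\tag{8}$$

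We may assume that $\chi(\nu)>-\infty$. Then $\pi(Z^n)w_n(Z^n,\omega)>0$ a.s., so $S_n(\pi)>0$ a.s. Let $\gamma_n(z^n)=\pi(z^n)w_n(z^n,\omega)/S_n(\pi)$ be the share of capital with record $z^n$. Then

$$\log S_n(\pi)=\log\pi(Z^n)+\log w_n(Z^n,\omega)-\log\gamma_n(Z^n).$$

By Lemma 2 and (8), the inequality in (7) holds $\nu$-a.s. It involves only $\omega$, so it holds $P$-a.s. □

**3. Universal growth schemes.**

3.1. *From joinings to individual records.* In this subsection $\mathscr Z$ may be any compact metric space. A function $u(z,\omega)$ on $\mathscr Z^{\mathbb Z}\times\Omega$ is called *local* if it is a continuous function of finitely many coordinates of $z$, is measurable in $\omega$, and satisfies $E\{\max_z|u|\}<\infty$.

We give the probability measures with marginal $P$ the weakest topology in which all the maps $\nu\mapsto E_\nu\{u\}$ are continuous. This space is compact, by the Banach–Alaoglu theorem [cf. Arnold (1998), Section 1.5]. The joinings form a nonempty closed convex subset $\mathscr J$.

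Every extreme point of $\mathscr J$ is ergodic. Indeed, conditioning a joining on an invariant set gives an invariant measure whose marginal is absolutely continuous with respect to $P$, and hence equal to $P$.

LEMMA 3. *Let $c$ be real and let $\mathscr U$ be a family of local functions. Suppose that every $\nu\in\mathscr J$ satisfies $E_\nu\{u\}<c$ for some $u\in\mathscr U$. Then some finite convex combination $u$ of members of $\mathscr U$ satisfies*

$$\lim_n\frac1n\max_z\sum_{0\le t<n}u(\theta^t(z,\omega))<c\quad\text{a.s.}$$

PROOF. By compactness, finitely many functions $u_1,\dots,u_r$ suffice in the hypothesis. The vectors $(E_\nu\{u_i\})_{i\le r}$, $\nu\in\mathscr J$, form a compact convex set disjoint from $[c,\infty)^r$. A strictly separating functional has nonnegative coefficients. After normalization it yields a convex combination $u$ with $\max_{\nu\in\mathscr J}E_\nu\{u\}<c$.

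The maxima $m_n(\omega)=\max_z\sum_{t<n}u(\theta^t(z,\omega))$ are subadditive, so $m_n/n$ converges a.s. to $m=\lim_nE\{m_n\}/n$. Choose a measurable maximizer $z^{(n)}(\omega)$, let $\mu_n$ be the distribution of $(z^{(n)}(\omega),\omega)$, and put $\nu_n=n^{-1}\sum_{t<n}\mu_n\circ\theta^{-t}$. Then $\nu_n$ has marginal $P$ and $E_{\nu_n}\{u\}=E\{m_n\}/n$. For every local $f$,

$$|E_{\nu_n}\{f\circ\theta-f\}|\le\frac2nE\{\max_z|f|\}.$$

A cluster point $\nu$ of $\{\nu_n\}$ is therefore a joining, and $m=E_\nu\{u\}<c$. □

3.2. *Fair games.* We return to finite $\mathscr Z$. A bounded local function $\phi(z_{[-k,0]},\omega)$ is called *fair* if, for every policy $\pi$, every $n$ and every fixed choice of $z^-$,

$$E\Big\{\sum_{z^n}\pi(z^n)\exp\sum_{0\le t<n}\phi(\theta^t(z,\omega))\Big\}\le1.\tag{9}$$

The fair functions form a convex set, because the exponential is convex. We shall identify $R(\nu)$ as the best rate at which the record described by $\nu$ can win in a fair game.

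For this we need three entropy identities. The first is a form of the conservation law for directed information [Massey and Massey (2005)]. The other two are relative forms of Pinsker's formulas [cf. Glasner, Thouvenot and Weiss (2000)].

LEMMA 4. *Let $\theta$ be an invertible measure-preserving transformation, and let $Z_t=Z_0\circ\theta^t$ and $\xi_t=\xi_0\circ\theta^t$ be finite-valued. Let $\mathscr G_t=\theta^{-t}\mathscr G_0$ be $\sigma$-fields increasing to $\mathscr G_\infty$, and put*

$$\Delta_k=H(Z_{[-k,0]}|\mathscr G_{-1})-H(Z_{[-k,0]}|\mathscr G_0).$$

*Then*

$$\frac1n\sum_{0\le k<n}\Delta_k\to H(Z_0|Z^-,\mathscr G_{-1})-H(Z_0|Z^-,\mathscr G_\infty).\tag{10}$$

*If $\mathscr H$ is a $\sigma$-field with $\theta^{-1}\mathscr H=\mathscr H$, then*

$$H(Z_0,\xi_0|Z^-,\xi^-,\mathscr H)=H(Z_0|Z^-,\mathscr H)+H(\xi_0|\xi^-,\mathbf Z,\mathscr H),\tag{11}$$

$$H(Z_0|Z^-,\xi_{<-l},\mathscr H)\to H(Z_0|Z^-,\mathscr H)\quad\text{as }l\to\infty.\tag{12}$$

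The proof is given in the Appendix.

LEMMA 5. *For every joining, $R(\nu)=\sup\{E_\nu\{\phi\}:\phi\text{ is fair}\}$.*

PROOF. All entropies are computed under $\nu$. First let $\phi(z_{[-k,0]},\omega)$ be fair, and use the policy $\pi_t(a|z^t,X_{<t})=\nu(A_t=a|Z^t=z^t,X_{<t})$. Changing $z^-$ alters the exponent in (9) by at most $C=2k\sup|\phi|$. Hence

$$E_\nu\Big\{\frac{\pi(Z^n)\exp\sum_{t<n}\phi\circ\theta^t}{\nu(Z^n|\mathscr F)}\Big\}\le e^C.$$

Jensen's inequality gives

$$nE_\nu\{\phi\}\le\sum_{t<n}H(A_t|Z^t,X_{<t})-H(Z^n|\mathscr F)+C.$$

Dividing by $n$ and passing to the limit yields $E_\nu\{\phi\}\le R(\nu)$.

For the converse, fix $\varepsilon>0$. We build a fair game out of three bets: on the unit's next signal, on the next public observation, and on the hidden environment.

For the first bet, take the conditional distribution of $Y_0$ given $(A_0,Z_{[-k,-1]},X^-)$ for large $k$, and mix it with a small multiple of the uniform distribution. This gives a conditional probability $q(y_0|a_0,z_{[-k,-1]},X^-)$, bounded away from 0, such that

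$$E_\nu\{\log q\}\ge-H(Y_0|A_0,Z^-,X^-)-\varepsilon.\tag{13}$$

The other two bets have a common form. For increasing sub-$\sigma$-fields $\mathscr G_t=T^{-t}\mathscr G_0$ of $\mathscr F$, a word $s\in\mathscr Z^{k+1}$ and $\delta>0$, let

$$g(s,\omega)=\frac{\delta+\nu(Z_{[-k,0]}=s|\mathscr G_0)}{\delta+\nu(Z_{[-k,0]}=s|\mathscr G_{-1})}.$$

Then $\log g$ is bounded. For each fixed $s$, the function $g(s,\cdot)$ is $\mathscr G_0$-measurable and has conditional mean 1 given $\mathscr G_{-1}$. As $\delta\searrow0$, the expectation $E_\nu\{\log g(Z_{[-k,0]},\omega)\}$ tends to $\Delta_k$. So $k$ and $\delta$ can be chosen to make this expectation at least the limit in (10) minus $\varepsilon$.

For the second bet, take $\mathscr G_t=\sigma(X_{\le t})$. We obtain $g$ with

$$E_\nu\{\log g\}\ge H(Z_0|Z^-,X^-)-H(Z_0|Z^-,\mathbf X)-\varepsilon.\tag{14}$$

For the third bet, use martingale convergence to choose a finite-valued function $\xi_0$ of $\omega$ such that $H(Z_0|Z^-,\xi_0)\le H(Z_0|Z^-,\mathscr F)+\varepsilon$. By (12) there is a delay $l$ such that $H(Z_0|Z^-,\xi_{<-l},\mathbf X)\ge H(Z_0|Z^-,\mathbf X)-\varepsilon$. Applying the construction to $\mathscr G_t'=\sigma(\mathbf X,\xi_{\le t-l})$ gives $g'$ with

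$$E_\nu\{\log g'\}\ge H(Z_0|Z^-,\mathbf X)-H(Z_0|Z^-,\mathscr F)-3\varepsilon.\tag{15}$$

Put $\phi=\log(q\,g\,g')$. Adding (13)–(15) and using the chain rule for $Z_0=(A_0,Y_0)$, we find that $E_\nu\{\phi\}\ge R(\nu)-5\varepsilon$.

It remains to verify (9). Let $q_t,g_t,g_t'$ denote the three factors composed with $\theta^t$. For fixed $z$, the product $\prod_{t<n}\pi_tq_tg_t$ is a function of $\mathbf X$, and so is $\mathscr G'_{-1}$-measurable. The product $\prod_{t<n}g_t'$ has conditional mean 1 given $\mathscr G'_{-1}$. The left side of (9) therefore equals $E\{V_n\}$, where

$$V_n=\sum_{z^n}\prod_{0\le t<n}\pi_tq_tg_t.$$

Given $X_{<n-1}$, all factors except $g_{n-1}$ are known, and $g_{n-1}$ has conditional mean 1. Furthermore, $\pi_{n-1}q_{n-1}$ sums to 1 over $z_{n-1}$, on which the earlier factors do not depend. Thus $E\{V_n\}=E\{V_{n-1}\}=\dots=1$. □

3.3. *The maximum growth rate.* We can now solve Problems 1 and 2.

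THEOREM 2 (Universal growth). *In every model the maximum in* (4) *is attained by an ergodic joining. Its value $W\in[-\infty,\infty)$ has the following properties.*

(a) *Every policy satisfies $\limsup_n n^{-1}\log S_n(\pi)\le W$ a.s.*

(b) *Every universal gambling scheme satisfies $n^{-1}\log S_n(Q)\to W$ a.s.*

(c) *For every $c<W$, some window policy satisfies $\liminf_n n^{-1}\log S_n(\pi)>c$ a.s.*

*Conversely, a scheme that attains $W$ in every model is a universal gambling scheme.*

PROOF. Let $b(\omega)=\log^+\max_zw_1(z,\omega)$, and for $N,L\ge1$ let

$$f_{N,L}(z,\omega)=\max\{N^{-1}\log w_N(z^N,\omega),\,-L\}.$$

These functions are local, since $f_{N,L}\le N^{-1}\sum_{t<N}b\circ T^t$. We have $\chi(\nu)=\inf_{N,L}E_\nu\{f_{N,L}\}$, so $\chi$ is upper semicontinuous. It is affine because, by subadditivity, the infimum in (5) is a limit.

By Lemma 5, $R$ is convex and lower semicontinuous. It is also concave. Indeed, the conditional entropy $H_\nu(A_0|Z^-,X^-)$ is concave in $\nu$. The rate $H_\nu(Z_0|Z^-,\mathscr F)=\lim_nn^{-1}H_\nu(Z^n|\mathscr F)$ is convex, since the block entropy of a mixture of two joinings exceeds the average of their block entropies by at most $\log2$.

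Thus $\chi-R$ is affine and upper semicontinuous. Its maximizers form a nonempty compact face of $\mathscr J$. By the Krein–Milman theorem this face contains an extreme point of $\mathscr J$, which is ergodic. Theorem 1 applied to this joining proves (c) and the lower bound in (b).

To prove (a), fix a real $c>W$. By Lemma 5, the functions $f_{N,L}-\phi$ with $\phi$ fair satisfy the hypothesis of Lemma 3. Hence there exist a fair $\phi$, a convex combination $f$ of functions $f_{N,L}$, and $c'<c$ such that almost surely, for all large $n$ and all $z$,

$$\sum_{t<n}f\circ\theta^t\le nc'+\sum_{t<n}\phi\circ\theta^t.\tag{16}$$

Next we compare $\log w_n$ with the left side. Let $n\ge2N$. For $0\le r<N$, cut the first $n$ rounds into $r$ single rounds, as many blocks of length $N$ as will fit, and fewer than $N$ further single rounds. Apply (2) and average over $r$. Every block starting at a time $t\le n-N$ occurs exactly once. Since $f_{N,L}\ge-L$, we obtain

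$$\log w_n\le\sum_{t<n}f_{N,L}\circ\theta^t+NL+\sum_{t<N}b\circ T^t+\sum_{n-N\le t<n}b\circ T^t.$$

The last three terms do not depend on $z$, and they are $o(n)$ a.s. because $b$ is integrable. Taking the convex combination and using (16), we conclude that almost surely, for all large $n$ and all $z$,

$$w_n(z^n,\omega)\le e^{nc}\exp\sum_{t<n}\phi(\theta^t(z,\omega)).\tag{17}$$

Fix $z^-$, multiply by $\pi(z^n)$ and sum over $z^n$. Then (9) and Lemma 1 give $\limsup_nn^{-1}\log S_n(\pi)\le c$ a.s. Letting $c\searrow W$ proves (a) and completes (b).

For the converse, let $\{(\zeta_t,X_t)\}$ be stationary ergodic with values in $\mathscr Z\times\mathscr X$. Take this process as the environment and put $w_n=1\{z^n=\zeta^n\}$. The only joining with $\chi>-\infty$ has $Z_t=\zeta_t$ for all $t$. Hence $W=-H(A_0|Z^-,X^-)$, while $S_n(Q)=Q(\zeta^n)$. To attain $W$ in this model is exactly to satisfy (6). □

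3.4. *Some observations.*

REMARK 1. If there are no signals and $\mathscr F=\sigma(\mathbf X)$, then (10) gives $R(\nu)=I_\nu(A_{\le0};X_0|X^-)$. This is the rate of directed information from the actions to the environment. Thus $W$ is the best growth rate of a clairvoyant who must pay one nat of growth for each nat of foresight he uses. In a stock market, $W$ is the maximum growth exponent of Algoet and Cover (1988). Directed information also measures the value of side information in gambling; see Permuter, Kim and Weissman (2011).

REMARK 2. Condition (2) cannot simply be dropped. Take a trivial environment and two actions. For any scheme $Q$, choose a sequence $\alpha$ with $Q(\alpha^n)\le2^{-n}$ for all $n$, and put $w_n=1\{a^n=\alpha^n\}$. An informed policy keeps its capital, while $Q$ loses at rate at least $\log2$.

REMARK 3. Public observations may lie in any Polish space, but private signals may not. Let $\{J_t\}$ be hidden fair coin tosses. A unit doubles if $a_t=J_t$ and vanishes otherwise. Suppose one hidden type, which never recurs after the first round, passes on the signal $(J_{t+s}+\kappa_s\bmod2)_{s\ge1}$. Here the binary sequence $\kappa$ is part of the model. A policy that knows $\kappa$ grows at rate $\log2$. For a fixed scheme and uniformly random $\kappa$, the signal is independent of the tosses and the expected capital is constant. By Lemma 1, the scheme grows at rate at most 0 for almost every $\kappa$.

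**4. Universal plans for von Neumann–Gale economies.** We now allow a continuum of decisions and joint production from several inputs. There are $d$ goods, and $|v|=\sum_iv_i$ for $v\in\mathbb R^d_+$. The environment is a stationary ergodic process $\{X_t\}$ with values in $\mathscr X$, and $\mathscr F$ is the completion of $\sigma(\mathbf X)$.

The technology $G_t=G(X_{t-1})$ is known at the beginning of round $t$. We assume that $G$ has a Borel graph and that:

(i) each $G(x)$ is a nonempty closed convex cone of input–output pairs in $\mathbb R_+^d\times\mathbb R_+^d$;

(ii) if $(u,v)\in G(x)$, $u'\ge u$ and $0\le v'\le v$, then $(u',v')\in G(x)$;

(iii) $|v|\le K(x)|u|$ on $G(x)$, where $E\{\log^+K(X_0)\}<\infty$.

A *plan* is a sequence with $v_0=\mathbf 1$ and $(v_t,v_{t+1})\in G_t$, in which $v_{t+1}$ is a measurable function of $X_{<t}$.

Growth-optimal plans have been constructed when the distribution is known and the technology allows every good to be produced from any other; see Evstigneev and Schenk-Hoppé (2008). We assume neither. Markets may close for arbitrarily long periods, and some goods may be impossible to replace.

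For $a\ne0$ let $\lambda_t(u,a)=\max\{\lambda\ge0:(u,\lambda a)\in G_t\}$. Consider joinings whose alphabet $\mathscr Z$ is the unit simplex, and put

$$\ell(z,\omega)=\log\lambda_0(z_{-1},z_0).$$

Call a joining *nonanticipating* if $Z_{\le0}$ and $X_0$ are conditionally independent given $X^-$. Let $W_G$ be the supremum of $E_\nu\{\ell\}$ over such joinings. They play the role of the randomized balanced paths of the classical theory.

THEOREM 3. *Every plan satisfies $\limsup_nn^{-1}\log|v_n|\le W_G$ a.s. There is a plan $\{\hat v_t\}$, which uses neither the distribution of $\{X_t\}$ nor any observation before $X_{-1}$, such that $n^{-1}\log|\hat v_n|\to W_G$ a.s. whenever* (i)–(iii) *hold.*

PROOF. Since the cones are closed, $\ell$ is upper semicontinuous in $z$. It is therefore the decreasing limit of the local functions

$$\ell_j(z,\omega)=\max\Big\{-j,\ \sup_{s,s'\in\mathscr Z}\big[\log\lambda_0(s,s')-j|s-z_{-1}|-j|s'-z_0|\big]\Big\},$$

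where $|\cdot|$ is the $l^1$ norm. Let $\Psi$ be the linear span of the functions

$$f(z_{[-k,0]})\,\big(h-E\{h|X^-\}\big),$$

with $f$ continuous and $h$ a bounded function of $X_{\le0}$. A joining is nonanticipating if and only if it gives mean 0 to every $\psi\in\Psi$. Thus $\inf_{j,\psi}E_\nu\{\ell_j-\psi\}$ equals $E_\nu\{\ell\}$ for nonanticipating $\nu$, and equals $-\infty$ otherwise. For $c>W_G$, Lemma 3 yields $\psi\in\Psi$ such that almost surely, for all large $n$ and all $z$,

$$\sum_{t<n}\ell\circ\theta^t\le nc+\sum_{t<n}\psi\circ\theta^t.$$

Given a plan, take $z_t=v_{t+1}/|v_{t+1}|$, using a fixed point of the simplex where this is undefined. The left side is at least $\log(|v_n|/|v_0|)$. Since $z_t$ is a function of $X_{<t}$, the terms $\psi\circ\theta^t$ are bounded martingale differences, and their sum is $o(n)$ a.s. This proves the upper bound.

To construct the universal plan, we introduce finite menus of actions. For $k\ge2$, let $\mathscr A_k$ consist of a symbol $*$ and the nonzero vectors in $[0,1]^d$ whose coordinates are multiples of $k^{-2}$. With $e_i$ denoting the unit vectors, define

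$$F_t^a(u)=\lambda_t(u,a)\,a,\qquad F_t^*(u)=\frac1d\sum_{i\le d}F_t^{e_i}(u).$$

These maps are monotone and positively homogeneous, and their values are feasible outputs from $u$. By (ii), $F_t^*(u)\ge v/d$ whenever $(u,v)\in G_t$. Put

$$v(a^n)=F_{n-1}^{a_{n-1}}\circ\dots\circ F_0^{a_0}(\mathbf 1),\qquad w_n(a^n,\omega)=|v(a^n)|.$$

Since $v\le|v|\mathbf 1$, these returns satisfy (2), and (iii) gives the integrability condition. We obtain a model without signals, with maximum growth rate $W_k$. Let $Q_k$ be a universal gambling scheme for $\mathscr A_k$, and set

$$\hat v_n=\sum_{k\ge2}2^{1-k}\sum_{a^n\in\mathscr A_k^n}Q_k(a^n)\,v(a^n).$$

This is a plan, because each $G_t$ is closed and convex. By Theorem 2 it grows at rate at least $\sup_kW_k$. It remains to show that $\sup_kW_k\ge W_G$.

Let $s$ lie in the simplex. If all its nonzero coordinates are at least $1/k$, let $\alpha_k(s)$ be $s$ rounded down to the grid and let $\beta_k(s)=1-1/k$. In this case $\beta_k(s)s\le\alpha_k(s)\le s$. Otherwise let $\alpha_k(s)=*$ and $\beta_k(s)=1/d$. In both cases,

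$$F_t^{\alpha_k(s)}(u)\ge\beta_k(s)\,\lambda_t(u,s)\,s.\tag{18}$$

Take a nonanticipating $\nu$, and let $\nu_k$ be the joining formed by the actions $A_t=\alpha_k(Z_t)$. Then $A_{\le0}$ is conditionally independent of $X_0$ given $X^-$, so (10) gives $R(\nu_k)=0$. Starting from $\mathbf 1\ge Z_{-1}$ and iterating (18), we get

$$\log w_n(A^n,\omega)\ge\sum_{t<n}\big[\ell\circ\theta^t+\log\beta_k(Z_t)\big].$$

Hence $W_k\ge\chi(\nu_k)\ge E_\nu\{\ell\}+E_\nu\{\log\beta_k(Z_0)\}$. The last term tends to 0 by bounded convergence. □

**5. Populations of indivisible individuals.** The scheme $Q$ assigns exponentially small fractions of the initial capital to individual records. One might suspect that its success depends on infinite divisibility. We show that it does not.

Each individual has a hidden type $i\in\{1,\dots,d\}$ and a record $z^t$. In round $t$ it draws an action $a$ according to the policy and is replaced by a random litter. Each child has a type $j$ and a signal $y$, and inherits the parent's record extended by $(a,y)$. The distribution of the litter is a measurable function of $(i,a,T^t\omega)$. Given $\omega$ and the history of the population, different individuals act and reproduce independently.

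We assume that a litter has at most $B(T^t\omega)$ members, where $B\ge1$ and $E\{\log B\}<\infty$. Let $M_{ij}(a,y,T^t\omega)$ be the mean number of children with type $j$ and signal $y$, and let $W$ be the maximum growth rate of the model (3). We start with $r$ founders of each type, and denote the size of generation $n$ by $N_n$.

THEOREM 4. *Under every policy, $\limsup_nn^{-1}\log N_n\le W$ a.s. If $W>0$ and the policy is a universal gambling scheme $Q$, then for almost every $\omega$ there is $\eta(\omega)>0$ such that*

$$\Pr\Big\{\frac1n\log N_n\to W\ \Big|\ \omega\Big\}\ge1-(1-\eta(\omega))^r.$$

PROOF. Since $E\{N_n|\omega\}=rS_n(\pi)$, the first assertion follows from Lemma 1 and Theorem 2(a). By independence it suffices to prove the second for $r=1$. We construct a measure on lines of descent and then use a second moment argument in the manner of Lyons (1990).

Let $\nu$ be an ergodic maximizer in (4). We first attach hidden types to it. Consider an auxiliary model whose environment is $(\mathscr Z^{\mathbb Z}\times\Omega,\nu,\theta)$. It has a single action, signals $\xi_t=(i_t,j_t)$ and returns

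$$w_n'=\prod_{t<n}M_{i_tj_t}(Z_t,T^t\omega)\prod_{t<n-1}1\{j_t=i_{t+1}\}.$$

Its only policy has capital $w_n(Z^n,\omega)$, which grows at rate $\chi(\nu)$. Theorem 2 therefore provides an ergodic extension $\nu'$ of $\nu$ under which

$$\frac1n\log w_n'\to\chi(\nu)-H_{\nu'}(\xi_0|\xi^-,\mathbf Z,\mathscr F)\quad\text{a.s.}\tag{19}$$

Put $U_t=(Z_t,\xi_t)$. For $n\ge1$, a word $u^n$ specifies the complete history of an individual, including the types of its ancestors. Given $\omega$, the mean number of individuals with this history is $m(u^n)=Q(z^n)w_n'(u^n,\omega)$.

Let $\mu$ be the conditional distribution of $(U_t)_{t\ge0}$ given $\omega$ under $\nu'$. By (8) and (11),

$$\limsup_n\frac1n\log\mu(U^n)\le-H_\nu(Z_0|Z^-,\mathscr F)-H_{\nu'}(\xi_0|\xi^-,\mathbf Z,\mathscr F).$$

Combining this with (6) and (19) gives

$$\liminf_n\frac1n\log\frac{m(U^n)}{\mu(U^n)}\ge\chi(\nu)-R(\nu)=W\quad\nu'\text{-a.s.}\tag{20}$$

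Fix $\omega$ for which (20) holds $\mu$-a.s. and $\log B(T^n\omega)=o(n)$. By Egorov's theorem there are a set $D$ of infinite histories with $\mu(D)>0$ and finite numbers $\rho_n=e^{-nW+o(n)}$ such that $\mu(u^n)\le\rho_nm(u^n)$ for all $u\in D$ and $n\ge1$. Give an individual with history $u^n$ the weight

$$h(u^n)=\frac{\mu(D\cap\{U^n=u^n\})}{m(u^n)}\le\rho_n,$$

where $0/0=0$. Let $L_n$ be the total weight of generation $n$. All expectations below are conditional on $\omega$.

An individual with history $u^n$ has on average $m(u^{n+1})/m(u^n)$ children with history $u^{n+1}$. The expected weight of its litter therefore equals its own weight, and $\{L_n\}_{n\ge1}$ is a martingale with mean $\mu(D)$. By the independence of the litters and the Cauchy–Schwarz inequality within each litter,

$$E\{(L_{n+1}-L_n)^2\}\le B(T^n\omega)\sum_{u^{n+1}}m(u^{n+1})\,h(u^{n+1})^2\le B(T^n\omega)\,\rho_{n+1}.$$

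These bounds are summable because $W>0$. Hence $L_n$ converges a.s. and in $L^2$, and its limit is positive with some probability $\eta(\omega)>0$. On that event, $N_n\ge L_n/\rho_n=e^{nW+o(n)}$. □

Thus if $W<0$, every policy leads to extinction. If $W>0$, a single inherited rule, the same in all environments, gives survival and maximal growth with probability tending to 1 as the number of founders increases.

## APPENDIX

PROOF OF LEMMA 4. We use throughout that the conditional entropy of a finite-valued variable is continuous along increasing sequences of $\sigma$-fields.

Put $C_k=H(Z^k|\mathscr G_{k-1})$, with $C_0=0$. By stationarity and the chain rule,

$$\Delta_k=H(Z^{k+1}|\mathscr G_{k-1})-H(Z^{k+1}|\mathscr G_k)=C_k+H(Z_0|Z_{[-k,-1]},\mathscr G_{-1})-C_{k+1}.$$

Consequently,

$$\frac1n\sum_{k<n}\Delta_k=\frac1n\sum_{k<n}H(Z_0|Z_{[-k,-1]},\mathscr G_{-1})-\frac{C_n}n.$$

The first average tends to $H(Z_0|Z^-,\mathscr G_{-1})$. Also,

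$$C_n=\sum_{t<n}H(Z_0|Z_{[-t,-1]},\mathscr G_{n-1-t}).$$

The terms of this sum are bounded and tend to $H(Z_0|Z^-,\mathscr G_\infty)$ as $t$ and $n-t$ both tend to infinity. This proves (10).

The left side of (11) is the entropy rate $\bar H=\lim_nn^{-1}H(Z^n,\xi^n|\mathscr H)$. Write

$$H(Z^n,\xi^n|\mathscr H)=H(Z^n|\mathscr H)+\sum_{t<n}H(\xi_0|\xi_{[-t,-1]},Z_{[-t,n-1-t]},\mathscr H).$$

Dividing by $n$ and arguing as before proves (11).

Finally, delaying $\{\xi_t\}$ by $l$ steps changes the joint block entropies by a bounded amount, and so leaves $\bar H$ unchanged. The chain rule for the delayed pair gives

$$\bar H=H(Z_0|Z^-,\xi_{<-l},\mathscr H)+H(\xi_0|\xi^-,Z_{\le l},\mathscr H).$$

As $l\to\infty$, the last term tends to $H(\xi_0|\xi^-,\mathbf Z,\mathscr H)$. Comparison with (11) proves (12). □
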